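# Lattice conditional random fields, hidden Markov meshes, and exact local generation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Every basic linear-chain conditional random field (CRF) is the posterior distribution of a hidden Markov model. For images, the same argument needs a number of hidden states exponential in the side of the image, and causal models of bounded size have served only as approximations. We show that exact equivalence holds in every dimension, with a number of states independent of the size of the lattice. The observation potentials must have full rank, but may be arbitrarily weak, and one reference Markov field must be mixing or ferromagnetic. Among homogeneous CRFs, this covers attractive binary ones at every temperature, and arbitrary interactions when the unary potentials are linear in real features. The result extends to interactions that depend on the observations, and it is false when the observations carry no information. The proof rests on a new fact about Markov fields: after adding an arbitrarily weak random external field, they can be generated exactly from independent variables within a bounded radius.

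## 1. Introduction

Let $S=\{1,\dots,N\}^d$ be a set of sites, carrying hidden labels $X=(X_s)_{s\in S}$ and observations $Y=(Y_s)_{s\in S}$. The labels belong to a finite set $\Lambda$. The observations belong to a set $\Omega$, which is finite or Euclidean; in the second case, sums over $\Omega$ stand for integrals. Distances are measured in the supremum norm, and $B_n(s)$ is the set of sites within distance $n$ of $s$.

The basic lattice conditional random field (CRF) [2, 3] is

$$q(x|y)=\frac1{\kappa(y)}\exp\Big[\sum_C V_C(x_C)+\sum_{s}U_s(x_s,y_s)\Big],\tag{1.1}$$

where $C$ runs over the subsets of $S$ of diameter 1. The lattice counterpart of a hidden Markov model (HMM) is the hidden Markov mesh [4, 5]:

$$p(w,x,y)=\prod_{s\in S}p_s(w_s|w_{s-e_1},\dots,w_{s-e_d})\,p_s(x_s,y_s|w_s).\tag{1.2}$$

Here $e_1,\dots,e_d$ are the unit vectors, and parents outside $S$ are omitted. As in triplet Markov models [6], the state $W_s$ may contain more than the label. A mesh has no normalizing constant and is simulated in one raster scan.

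**Definition 1**

(i) A distribution $p(x,y)$ is *equivalent* to $q(x|y)$ if $p(x,y)=q(x|y)r(y)$ for an everywhere positive distribution $r$.

(ii) It is a *mesh with $K$ states* if it is the marginal of (1.2), with each $W_s$ taking at most $K$ values.

(iii) It is *local with radius $\rho$* if there are independent finite-valued variables $(\xi_s)_{s\in S}$ such that, given $\xi$, the pairs $(X_s,Y_s)$ are independent, and the law of $(X_s,Y_s)$ depends only on $(\xi_t)_{t\in B_\rho(s)}$.

Point (i) is the equivalence of Azeraf, Monfrini and Pieczynski [1], with positivity added so that the posteriors agree for every $y$. They prove that for $d=1$ every CRF (1.1) is equivalent to an HMM. Related results hold for grammars [7] and for some Bayesian network classifiers [8].

These proofs normalize along a chain, a tree or a decomposable graph. On a square lattice, this approach produces states made of whole rows. The exact multiscale models of [9] have states of similar size, and meshes of bounded size have been used as approximations [10]. Mixing Markov fields are known to be exact functions of independent variables, but with an unbounded radius [11, 12]. A bounded radius is in general impossible, and even approximate sampling needs a radius of order $\log N$ [13].

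These facts suggest that the equivalence of [1] is special to chains and trees. We show that it is not, because a CRF leaves $r(y)$ free. There are two contributions.

(a) A strongly mixing Markov field, or a ferromagnet in a positive field, can be generated exactly within a bounded radius once a suitable random external field of size at most $\varepsilon$ is added. This holds for every $\varepsilon>0$, and the radius is polylogarithmic in $1/\varepsilon$ (Proposition 1).

(b) Observations of full rank absorb this random field. The CRF is then equivalent to a local model, and to a mesh whose number of states does not depend on $N$ (Theorems 1 and 2, Corollary 1). Auxiliary states and informative observations are both necessary, and so is a radius of order at least $\log(1/\varepsilon)$ (Proposition 2).

To our knowledge, both results are new. The construction keeps a conditional Gibbs law at every step, an idea taken from the randomness recycler [14] and from dynamic sampling [15]. It also explores dependencies backwards in time, as in [16, 17]. Those algorithms run for an unbounded random time. The new step is Lemma 3, which stops the exploration after a bounded time and converts the remainder exactly into weak fields.

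## 2. Exact local generation of Markov fields in a weak random field

For positive functions $\phi_s$ on $\Lambda$, consider the Markov field

$$\mu(x)\propto\exp\Big[\sum_C V_C(x_C)\Big]\prod_s\phi_s(x_s).\tag{2.1}$$

Throughout this section, one of the following conditions is assumed.

**(SM) Strong spatial mixing.** We have $|V_C|\le J$ and $|\log\phi_s|\le J$. There are $c_0,\gamma>0$ such that

$$|\mu(x_u|x_A)-\mu(x_u|x'_A)|\le c_0e^{-\gamma n}$$

whenever $u\notin A\subset S$ and $x_A,x'_A$ agree on $A\cap B_n(u)$.

**(F) Ferromagnet in a field.** We have $\Lambda=\{-1,1\}$ and $\mu(x)\propto\exp[\sum J_{st}x_sx_t+\sum h_sx_s]$. The first sum runs over pairs at distance 1, with $0\le J_{st}\le J$, and $h_s\ge h>0$.

All constants in this section depend only on $d$, $|\Lambda|$ and the constants in (SM) or (F). In particular, they do not depend on $N$. The letter $c$ denotes such a constant and may change from line to line.

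Fix a label, called $1$. For $D\subset S$, let $\mathcal X_D$ be the set of configurations equal to 1 outside $D$. For positive functions $a=(a_s)$ on $\Lambda$, put

$$\nu_{a,D}(x)\propto\mu(x)\prod_s a_s(x_s),\qquad x\in\mathcal X_D.\tag{2.2}$$

We call $\nu=\nu_{a,D}$ an *$\alpha$-perturbation* if $|\log a_s|\le\alpha$ for all $s$.

For $B\subset D$, let $\partial B$ be the set of sites at distance 1 from $B$, and let $\nu_B^x$ be $\nu$ conditioned to agree with $x$ outside $B$. Its marginal on $B$ depends only on $x_{\partial B}$ and $(a_t)_{t\in B}$. There is a constant $\beta>0$ such that, for $\alpha\le1$, each site of $B$ has label 1 with $\nu_B^x$-probability at least $\beta$.

### 2.1. Sweeps that forget their input

For an integer $m\ge1$, set $\ell=(2d+3)m$, $L=(d+1)\ell$ and $T=(d+1)L$. For $j=0,\dots,d$, define the wall

$$\Pi_j=\{s\in\mathbb Z^d:\ s_i\equiv j\ell \pmod L\text{ for some }i\}.$$

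A given coordinate is at distance less than $\ell/2$ from $j\ell+L\mathbb Z$ for at most one $j$. There are $d$ coordinates and $d+1$ walls, so

$$\text{every site is at distance at least }\ell/2\text{ from some wall.}\tag{2.3}$$

The wall $\Pi_j$ cuts $S$ into nonadjacent boxes. Their intersections with $D$ are the *blocks of layer $j$*. An *update* of a block $B$ is a random map on $\mathcal X_D$ that replaces $x_B$ by a sample from $\nu_B^x$, reading only $x_{\partial B}$. A *sweep* $\Phi$ applies independent updates to all blocks of layer 0, then to those of layer 1, and so on up to layer $d$.

Tracing the computation of $\Phi(x)_v$ backwards through the layers shows that it involves only blocks and input values within $B_T(v)$. We call $v$ *undecided* if $x\mapsto\Phi(x)_v$ is not constant on $\mathcal X_D$.

**Lemma 1.** *There are constants $m$ and $\alpha_0\in(0,1]$ such that every $\alpha_0$-perturbation has a sweep satisfying*

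$$P(v\text{ is undecided})\le e^{-2\cdot9^d}\,T^{-d}\quad\text{for all }v.\tag{2.4}$$

This is a uniform version of familiar mixing estimates; compare [12] for (SM) and [19] for (F). We give the proof because we need it for all $a$ and $D$.

**Proof of Lemma 1 under (SM).** Let $A\subset B$ and $u\in\partial B$. Let $P$ be $\mu$ conditioned to agree with $x$ outside $B\cup\{u\}$. Bayes' formula gives

$$\mu_B^x(z_A)=P(z_A)\frac{P(x_u|z_A)}{P(x_u)}.$$

One-site conditional probabilities are bounded below, and $P(x_u)$ is an average of the $P(x_u|z'_A)$. If $\operatorname{dist}(u,A)>m$, condition (SM) therefore shows that changing $x_u$ changes $\log\mu_B^x(z_A)$ by at most $ce^{-\gamma m}$. Also, $|\log(\nu_B^x/\mu_B^x)|\le2\alpha_0|B|$.

Now let $B$ be a block, and let $x,\bar x$ differ only at distance greater than $m$ from $A$. Changing the boundary sites one at a time, we obtain

$$\nu_B^x(z_A)\ge(1-\eta)\,\nu_B^{\bar x}(z_A),\qquad \eta=(L+1)^d(ce^{-\gamma m}+4\alpha_0).\tag{2.5}$$

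Let $G_0=D$, and let $G_{j+1}$ be the set of sites of $D$ within distance $m$ of $G_j\cap\Pi_j$. A site of $G_{d+1}$ would be within $(d+1)m<\ell/2$ of every wall. Hence $G_{d+1}$ is empty by (2.3).

For a block $B$ of layer $j$, take $A=B\setminus G_{j+1}$, and obtain $\bar x$ from $x$ by writing 1 on $G_j\cap\Pi_j$. We use the coupling of [18]. Toss a coin with success probability $1-\eta$, the same coin for all inputs.

- On success, draw $z_A$ from $\nu_B^{\bar x}$, reading only $\bar x_{\partial B}$.
- On failure, draw $z_A$ from the normalized remainder in (2.5).

Then draw the rest of $B$ from $\nu_B^x(\cdot|z_A)$. This defines an update of $B$.

Suppose that all coins involved in $\Phi(x)_v$ succeed. By induction on $j$, each value that is needed just before layer $j$ and is located outside $G_j$ does not depend on the input. Indeed, a site of $D\setminus G_{j+1}$ either lies in $\Pi_j\setminus G_j$ and is left unchanged, or lies in one of the sets $A$. In the latter case it reads only sites outside $G_j$, since $\partial B\cap D\subset\Pi_j$.

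Thus $v$ is undecided with probability at most $(d+1)(2T+1)^d\eta$. Choosing first $m$ large and then $\alpha_0$ small gives (2.4). □

**Proof of Lemma 1 under (F).** Take $\alpha_0=\min(1,h/2)$. Then $\nu$ is a ferromagnet on $D$ whose fields are all at least $h'=h/2$.

*1. Reduction to one block.* Sample the sites of each block successively from their conditional laws, using the same uniform variables for all inputs. These updates are monotone. So $v\in D$ is undecided exactly when the top and bottom configurations give different values at $v$.

The censoring inequality [20, Theorem 1.1] states that, in a monotone system started from the top configuration, omitting one-site updates makes the final law stochastically larger. It extends to block updates, which are limits of repeated one-site updates, and it has a symmetric form for the bottom configuration.

Choose $j$ for $v$ as in (2.3), and let $B$ be the block of layer $j$ containing $v$. Omitting all other updates gives

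$$P(v\text{ is undecided})\le\nu_B^-(x_v=-1)-\nu_B^+(x_v=-1).\tag{2.6}$$

The signs denote the constant boundary conditions on $A_0=\partial B\cap D\subset\Pi_j$.

*2. Comparison of two ferromagnets.* Suppose that two ferromagnets with fields at least $h'$ have the same sites, couplings and fields in $B_m(v)$. We claim that their probabilities of $x_v=-1$ differ by at most $2e^{-2h'm}$. The argument follows [22]. The polynomial

$$Z(\lambda)=\sum_A\exp\Big[-2\sum_{s\in A,\,t\notin A}J_{st}\Big]\prod_{s\in A}\lambda_s=Z_0+\lambda_vZ_1$$

does not vanish when all $|\lambda_s|<1$, by the Lee–Yang theorem [21]. Hence $Z_0\ne0$ and $|Z_1/Z_0|\le1$ there. Put $\lambda_s=ue^{-2h_s}$. Then $\omega(u)=\lambda_vZ_1/Z_0$ is analytic and bounded by 1 for $|u|<e^{2h'}$, and $\omega(1)$ is the odds of $x_v=-1$.

The series $\log(1+\omega)$ consists of the monomials of $\log Z$ that contain $\lambda_v$. The coefficient of a monomial is found by setting all variables outside its support to zero. It therefore depends only on couplings touching the support. It vanishes if the support is disconnected, because $Z$ then factorizes. So the two functions $\omega$ agree up to order $m$ at 0, and Schwarz's lemma proves the claim.

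*3. The minus boundary.* We use the Edwards–Sokal representation [23] of $\nu_B^-$. Each edge $e$ is closed with weight 1, or open with weight $e^{2J_e}-1$, and open edges must join equal spins. Let $A_i$ be the set of sites at distance $i$ from $A_0$ along open edges, and let $A_{>i}=\bigcup_{k>i}A_k$.

Condition on the edges touching $A_0,\dots,A_{i-1}$. What remains is the same model on $B\setminus(A_1\cup\dots\cup A_i)$, with minus boundary $A_i$. Let $\mathcal Z$ be its total weight, and let $\mathcal Z'\le\mathcal Z$ be the total weight with all edges leaving $A_i$ closed.

Given a configuration, record the set $E$ of open edges leaving $A_i$, close them, and flip all spins of $A_{>i}$ to $+1$. For fixed $E$ this map is injective. It removes the factor $\prod_{e\in E}(e^{2J_e}-1)$ and gains a factor at least $e^{2h'|A_{>i}|}$. Summing over $E$, the conditional expectation of $e^{2h'|A_{>i}|}$ is at most

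$$e^{2J3^d|A_i|}\mathcal Z'/\mathcal Z\le e^{2J3^d|A_i|}.$$

Jensen's inequality gives $\mathbb E|A_{>i}|\le\vartheta\,\mathbb E|A_i|$, with $\vartheta=3^dJ/h'$. Since $|A_i|=|A_{>i-1}|-|A_{>i}|$ for $i\ge1$, it follows that

$$\mathbb E|A_{>m}|\le L^d\big(\vartheta/(1+\vartheta)\big)^m.$$

Given $A_{>0}$, the other spins of $B$ form a ferromagnet with fields at least $h'$. If $A_{>m}$ is empty, this ferromagnet coincides with $\nu_B^+$ in $B_m(v)$ in the sense of step 2, because $\operatorname{dist}(v,A_0)\ge\ell/2>2m$. So the right side of (2.6) is at most $2e^{-2h'm}+L^d(\vartheta/(1+\vartheta))^m$. This gives (2.4) for large $m$. □

From now on, $m$, $T$ and $\alpha_0$ are fixed.

### 2.2. Replacing a constraint by weak fields

For $0<\delta\le1$, let $\mathcal B_\delta$ consist of the constant function 1 and the functions $x\mapsto1\pm\frac\delta2\mathbf 1\{x=i\}$, $i\in\Lambda$. All of them satisfy $|\log b|\le\delta$. A *$\delta$-mixture on $A$* is a function

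$$x\mapsto\sum_{b\in\mathcal B_\delta^A}\pi(b)\prod_{t\in A}b_t(x_t),\qquad \pi(b)\ge0.\tag{2.7}$$

These functions form a convex cone, which contains the nonnegative constants and grows with $A$.

**Lemma 2.** *If $f:\Lambda^A\to\mathbb R$ satisfies $|f|\le(\delta/(2|\Lambda|))^{|A|}$, then $1+f$ is a $\delta$-mixture on $A$.*

**Proof of Lemma 2.** We may assume that $A$ is nonempty. Fix $z\in\Lambda^A$ and a sign $\sigma$, and choose signs $(\sigma_t)_{t\in A}$ uniformly among those with product $\sigma$. Every nonempty proper subproduct has mean zero, so

$$\mathbb E\prod_{t\in A}\Big(1+\sigma_t\tfrac\delta2\mathbf 1\{x_t=z_t\}\Big)=1+\sigma(\delta/2)^{|A|}\mathbf 1\{x=z\}.$$

Now take $z$ uniform and, given $z$, take $\sigma$ with mean $(2|\Lambda|/\delta)^{|A|}f(z)$. The average is $1+f(x)$. □

The next lemma says that, seen from outside a large ball, fixing the central label is exactly the same as applying a mixture of weak fields inside the ball.

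**Lemma 3.** *For every small enough $\delta$ there is an integer $R\le c\log(1/\delta)\log\log(1/\delta)$ with the following property. Let $\nu=\nu_{a,D}$ be an $\alpha_0$-perturbation, let $s\in D$ and $B=B_R(s)\cap D$, and put $f(x)=\mathbf 1\{x_s=1\}$. Then some $\delta$-mixture $\bar f$ on $B$ satisfies*

$$\nu_B^x(f)=\nu_B^x(\bar f)\quad\text{for all }x\in\mathcal X_D.\tag{2.8}$$

**Proof of Lemma 3.**

*1. Backward exploration.* Partition the lattice into cubic cells of side $T$. Call a cell *bad* for a sweep if it contains an undecided site. By (2.4), this has probability at most $e^{-2\cdot9^d}$. The event depends only on updates inside the $3^d$ cells equal or adjacent to the given one. So cells whose indices are congruent modulo 3 are bad independently.

Take independent sweeps $\Phi_1,\Phi_2,\dots$, and put $f_0=f$ and $f_k=f_{k-1}\circ\Phi_k$. Let $\mathcal Q_0$ contain only the cell of $s$. Let $\mathcal Q_k$ consist of the cells equal or adjacent to a cell of $\mathcal Q_{k-1}$ that is bad for $\Phi_k$. Then $f_k$ takes its values in $\{0,1\}$ and depends only on the cells of $\mathcal Q_k$. Write

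$$n_k=|\mathcal Q_k|\le(2k+1)^d,\qquad\Sigma_k=n_0+\dots+n_{k-1}.$$

Each bad cell contributes at most $3^d$ cells. Hölder's inequality over the $3^d$ congruence classes gives

$$\mathbb E[e^{2n_k}\mid\Phi_1,\dots,\Phi_{k-1}]\le\big(1+e^{-2\cdot9^d}e^{2\cdot9^d}\big)^{n_{k-1}}\le e^{n_{k-1}}.$$

Thus $\exp(2n_k+\Sigma_k)$ is a supermartingale with initial value $e^2$.

*2. A bounded stopping time.* Set

$$\Gamma=(2|\Lambda|/\delta)^{T^d},\qquad M=2\log\Gamma,\qquad\tau=\min\{k:Mn_k\le\Sigma_k\}.$$

Before $\tau$, the sum $\Sigma_k$ grows geometrically. Since $\Sigma_1=1$, the event $\tau>k$ implies

$$(1+1/M)^k\le\Sigma_{k+1}\le(2k+1)^{d+1}.$$

Hence $\tau\le k^*$ for a deterministic $k^*\le cM\log M$. We take $R=(k^*+1)T$.

On $\{n_\tau>0\}$ we have $\Sigma_\tau\ge Mn_\tau\ge M$, so $\Gamma^{n_\tau}\le e^{\Sigma_\tau/2}\le e^{\Sigma_\tau}/\Gamma$. Optional stopping yields

$$P(n_\tau>0)\le\mathbb E[\Gamma^{n_\tau};\,n_\tau>0]\le e^2/\Gamma.\tag{2.9}$$

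*3. The identity.* For $k\le k^*$, all blocks of $\Phi_k$ involved in $f_{k-1}\circ\Phi_k$ are contained in $B$. Each of their updates preserves $\nu_B^x$. So $\nu_B^x(f_k)$, $k\le k^*$, is a martingale, and $\bar f=\mathbb Ef_\tau$ satisfies (2.8).

*4. Positivity.* The function $f_\tau$ is constant when $n_\tau=0$. Therefore

$$\bar f=\pi_0+\mathbb E\big[\Gamma^{n_\tau}(1+\Gamma^{-n_\tau}f_\tau);\,n_\tau>0\big],$$

where $\pi_0$ is the constant $\mathbb E[f_\tau;n_\tau=0]-\mathbb E[\Gamma^{n_\tau};n_\tau>0]$. Since $f_\tau$ depends on at most $n_\tau T^d$ sites of $B$, Lemma 2 shows that $1+\Gamma^{-n_\tau}f_\tau$ is a $\delta$-mixture on $B$.

It remains to check that $\pi_0\ge0$. By (2.8),

$$\beta\le\nu_B^x(f)\le\mathbb E[f_\tau;n_\tau=0]+P(n_\tau>0).$$

Then (2.9) gives $\pi_0\ge\beta-2e^2/\Gamma$, which is nonnegative for $\delta\le\beta e^{-2}$. □

### 2.3. The generation scheme

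**Proposition 1.** *Let $\mu$ satisfy (SM) or (F), and let $0<\varepsilon\le1/2$. There are independent finite-valued variables $(\xi_s)_{s\in S}$, labels $X$ and random positive functions $a=(a_s)$ such that:*

*(i) $|\log a_s|\le\varepsilon$ for all $s$, and the law of $X$ given $a$ is exactly $\nu_{a,S}$;*

*(ii) $(X_s,a_s)$ is a function of $(\xi_t)_{t\in B_\rho(s)}$, where $\rho\le c\log^{d+2}(1/\varepsilon)$;*

*(iii) each $\xi_s$ takes at most $\exp(c\log^{2d+1}(1/\varepsilon))$ values.*

**Proof of Proposition 1.** It suffices to treat $\varepsilon$ below a small constant. Take $\delta=\varepsilon^2$, with $R$ from Lemma 3. We may then assume $(2R+2)^d\delta\le\varepsilon\le\alpha_0$.

Colour the sites by their residues modulo $2R+2$, and let $D_k$ be the union of the first $k$ colours. We perform one round per colour and maintain the following invariant:

*After round $k$, we have $|\log a_t|\le k\delta$ for all $t$, and the law of $X$ given $a$ is $\nu_{a,D_k}$.*

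It holds for $k=0$ with $X\equiv1$ and $a\equiv1$.

At the start of round $k$, condition on $a$ and put $\nu=\nu_{a,D_k}$. The current law of $X$ is proportional to $\nu(x)\prod_sf_s(x)$, where $f_s=\mathbf 1\{x_s=1\}$ and $s$ runs over colour $k$.

For each such $s$, let $B(s)=B_R(s)\cap D_k$, and let $\pi_s$ be the weights in (2.7) of the mixture given by Lemma 3. Equation (2.8) involves $a$ only through its restriction to $B(s)$, so we can choose $\pi_s$ as a function of that restriction. If $X=x$, draw independently for each $s$ new labels $z$ on $B(s)$ and a family $b\in\mathcal B_\delta^{B(s)}$, with probability

$$\frac{\nu_{B(s)}^x(z)\,\pi_s(b)\prod_{t\in B(s)}b_t(z_t)}{\nu_{B(s)}^x(f_s)}.\tag{2.10}$$

These numbers sum to 1 by (2.8).

The sets $B(s)$ are disjoint and nonadjacent, so under $\nu$ they are conditionally independent given the labels $x_{\rm out}$ outside them. The current law of $X_{\rm out}$ is thus proportional to $\nu(x_{\rm out})\prod_s\nu_{B(s)}^x(f_s)$. Multiplying by (2.10) cancels the denominators. The joint law of the new labels and of the families $b^s$ is therefore proportional to

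$$\nu(x)\prod_s\Big[\pi_s(b^s)\prod_{t\in B(s)}b_t^s(x_t)\Big].$$

Replacing $a_t$ by $a_tb_t^s$ for $t\in B(s)$ restores the invariant. After the last round we have (i).

Each round carries information over a distance at most $2R+1$. So $\rho=(2R+2)^{d+1}$ suffices, which proves (ii).

Finally, each $a_t$ is a product of at most $(2R+2)^d$ members of $\mathcal B_\delta$. The draw (2.10) at $s$ thus has at most $\exp(cR^{2d})$ possible inputs and outputs. Perform it by inverting distribution functions with one uniform variable. Let $\xi_s$ record where this variable lies among the thresholds of all inputs. This proves (iii). □

## 3. Equivalence between lattice CRFs and hidden Markov meshes

### 3.1. Basic CRFs

The link between the CRF (1.1) and the field (2.1) is the following condition on the observations.

**(I$_\varepsilon$)** For each site $s$ and each function $a:\Lambda\to[e^{-\varepsilon},e^{\varepsilon}]$, there is a positive function $k_{s,a}$ on $\Omega$ with

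$$\sum_yk_{s,a}(y)\,e^{U_s(i,y)}=\phi_s(i)\,a(i)\quad\text{for all }i\in\Lambda.\tag{3.1}$$

**Theorem 1.** *Consider a CRF (1.1). Suppose that, for some functions $\phi_s$ and some $0<\varepsilon\le1/2$, condition (I$_\varepsilon$) holds and the field (2.1) satisfies (SM) or (F). Then the CRF is equivalent to a distribution that is both local with radius $\rho$ and a mesh with $K$ states, where*

$$\rho\le c\log^{d+2}(1/\varepsilon),\qquad\log K\le c\log^{d^2+4d+1}(1/\varepsilon).$$

*The constant $c$ depends only on $d$, $|\Lambda|$ and the constants in (SM) or (F).*

**Proof of Theorem 1.** Take $(X,a)$ from Proposition 1. Given $\xi$, draw the observations independently with

$$p(y_s|x_s,a_s)=\frac{k_{s,a_s}(y_s)\,e^{U_s(x_s,y_s)}}{\phi_s(x_s)\,a_s(x_s)}.$$

This is a distribution by (3.1), and the resulting model is local with radius $\rho$. We have

$$p(x|a)=Z(a)^{-1}\exp\Big[\sum_CV_C(x_C)\Big]\prod_s\phi_s(x_s)a_s(x_s),$$

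with $Z(a)$ a normalizing constant. The factors $\phi_sa_s$ cancel, and

$$p(x,y)=\exp\Big[\sum_CV_C(x_C)+\sum_sU_s(x_s,y_s)\Big]\sum_a\frac{p(a)}{Z(a)}\prod_sk_{s,a_s}(y_s).$$

The last sum is positive and does not depend on $x$. Hence $p$ is equivalent to $q$.

To obtain a mesh, put $W_s=(\xi_t)_{t\in B_\rho(s)}$ and scan $S$ in lexicographic order. Suppose that a component $\xi_t$ of $W_s$ appears in no parent state $W_{s-e_i}$. Then $s_i=\max(1,t_i-\rho)$ for all $i$. So $s$ is the first site whose state contains $\xi_t$, and $\xi_t$ is independent of all earlier states.

Thus $W_s$ is obtained by copying components from its parents and drawing the others afresh. This gives (1.2). The bound on $K$ follows from points (ii) and (iii) of Proposition 1. □

The mixing assumption concerns one reference field of our choice, and not the posteriors $q(\cdot|y)$ for all $y$. For this reason it is easy to satisfy.

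**Corollary 1.** *Let the potentials in (1.1) be translation invariant and independent of $N$, and let the functions $e^{U(i,\cdot)}$, $i\in\Lambda$, be linearly independent. In each of the following cases, the CRF is equivalent to a local model and to a mesh, with $\rho$ and $K$ independent of $N$.*

*(i) $\Omega$ is finite, $\Lambda=\{-1,1\}$, and the interactions are $J_{st}x_sx_t$, with $J_{st}\ge0$ of any strength.*

*(ii) $\Omega$ is finite, and $\max|V_C|$ is below a threshold depending only on $d$.*

*(iii) $\Omega$ is finite, the $V_C$ are arbitrary, and some $i$ and $y^\circ$ satisfy $U(i,y^\circ)\ge U(j,y^\circ)+H$ for all $j\ne i$. The threshold $H$ depends only on $d$, $|\Lambda|$ and $\max|V_C|$.*

*(iv) $\Omega$ is Euclidean, the $V_C$ are arbitrary, and $U(i,y)=\langle\theta_i,y\rangle+u_i$ with distinct vectors $\theta_i$.*

**Proof of Corollary 1.** Take $\phi(i)=\sum_yg(y)e^{U(i,y)}$ with $g>0$, where $g$ is a Gaussian density in case (iv). By linear independence, the linear map

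$$v\mapsto\Big(\sum_yv(y)g(y)e^{U(i,y)}\Big)_{i\in\Lambda}$$

from bounded functions to $\mathbb R^\Lambda$ is onto, hence open. Taking $v$ near 1 shows that (I$_\varepsilon$) holds for some $\varepsilon>0$.

In case (i), choose $g$ with $\phi(1)\ne\phi(-1)$. After exchanging the labels if necessary, (F) holds.

In the other cases we use Dobrushin's condition, which implies (SM) [24, Chapter 8]. It requires that the influences of the neighbours on each one-site conditional law, measured in total variation, have a sum bounded by a constant below 1. In case (ii) this holds for every $\phi$.

In case (iii), concentrate $g$ near $y^\circ$. For large $H$, label $i$ then has conditional probability at least $1-3^{-d}$, whatever the neighbours. Each of the at most $3^d-1$ influences is therefore at most $3^{-d}$.

In case (iv), choose a direction on which one $\theta_i$ has a strictly larger projection than the others. Centring $g$ far enough in that direction gives the same bound. □

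**Remark 1**

Equivalent models have the same Bayesian classifiers for every loss function [1]. The maximum posterior mode and maximum a posteriori classifiers of these CRFs are therefore exactly those of a mesh of bounded size. Case (iv) includes the posterior of every homogeneous hidden Markov field of the form (2.1) with Gaussian noise, distinct class means and a common covariance, at any temperature.

### 3.2. Interactions that depend on the observations

In applications the interactions often depend on the image, for instance through local contrast [3]. Let $\Omega$ be finite, write $z_s=(x_s,y_s)$, and consider

$$q(x|y)\propto\exp\Big[\sum_CV_C(z_C)\Big],\tag{3.2}$$

where $C$ now also runs over singletons. For a site $s$ and a configuration $z$, let $u_{s,z}\in\mathbb R^\Omega$ be $\exp[\sum_{C\ni s}V_C(z_C)]$, viewed as a function of $y_s$. With the observations outside $s$ fixed, let $E_i$ be the span of the vectors $u_{s,z}$ over all $x$ with $x_s=i$.

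**Theorem 2.** *Let the potentials in (3.2) be translation invariant and independent of $N$. Suppose that the pairwise field $\mu(z)\propto\exp[\sum_CV_C(z_C)]$ satisfies (SM) uniformly in $N$. Suppose also that the sum of the spaces $E_i$, $i\in\Lambda$, is always direct. Then (3.2) is equivalent to a local model and to a mesh, with $\rho$ and $K$ independent of $N$.*

For a CRF (1.1), the condition on the $E_i$ is the linear independence assumed in Corollary 1.

**Proof of Theorem 2.** Apply Proposition 1 with label set $\Lambda\times\Omega$ and a small constant $\varepsilon$. Given $a$, the field $(X,Y)$ has law proportional to $\mu(z)\prod_sa_s(z_s)$. We make each $a_s$ a function of $y_s$ alone, in $3^d$ further rounds indexed by the residues of $s$ modulo 3.

Suppose that $|\log a_t|\le\varepsilon'\le1$ for all $t$ when $s$ is treated. For fixed observations outside $s$, define a linear form on $\bigoplus_iE_i$ by

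$$v\mapsto\sum_{y_s}\big(a_s(i,y_s)-1\big)v(y_s),\qquad v\in E_i.$$

Only finitely many families $(E_i)$ occur, so this form has norm at most $c\varepsilon'$, with $c$ independent of $N$. Extend it to $\mathbb R^\Omega$ and represent it by a vector $k-1$. This defines a function $k(y_{B_1(s)})$ with $|k-1|\le c\varepsilon'$ and

$$\sum_{y_s}k(y_{B_1(s)})\,u_{s,z}(y_s)=\sum_{y_s}a_s(x_s,y_s)\,u_{s,z}(y_s)\quad\text{for all }z.\tag{3.3}$$

By Lemma 2 with alphabet $\Omega$, the function $k$ is a $\delta$-mixture with some weights $\pi$, where $\delta=2|\Omega|(c\varepsilon')^{3^{-d}}$, provided that $\delta\le1$.

Redraw $Y_s$, together with a family $b$, with probability proportional to

$$u_{s,z}(y_s)\,\pi(b)\prod_{t\in B_1(s)}b_t(y_t).$$

Then replace $a_s$ by $b_s$, and multiply $a_t$ by $b_t$ for the other $t\in B_1(s)$. The balls $B_1(s)$ of one round are disjoint. By (3.3), the normalizing constants cancel as they did in (2.10). So the conditional law given $a$ keeps its form, with $\varepsilon'$ replaced by $\varepsilon'+\delta$.

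If $\varepsilon$ is small enough, $\varepsilon'$ and $\delta$ stay below 1 through all $3^d$ rounds. At the end, every $a_s$ depends only on $y_s$. Averaging over $a$ shows that $p(x,y)$ is $\mu(x,y)$ times a positive function of $y$, which is the required equivalence.

The additional draws are local and have boundedly many inputs and outputs. They are encoded by finite-valued variables as in Proposition 1, and the mesh is obtained as in Theorem 1. □

### 3.3. Limits of the equivalence

Take $d=2$, $N\ge2$, $\Lambda=\Omega=\{-1,1\}$ and $J>0$. Consider the Ising CRF with horizontal and vertical neighbours,

$$q(x|y)\propto\exp\Big[J\sum_{s\sim t}x_sx_t+\varepsilon\sum_sx_sy_s\Big].\tag{3.4}$$

By Corollary 1, it is equivalent to a mesh of bounded size for every $\varepsilon>0$.

**Proposition 2.**

*(i) No mesh with $W_s=X_s$ is equivalent to (3.4).*

*(ii) If $\varepsilon=0$, every equivalent mesh has at least $\lfloor N/2\rfloor$ states.*

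*(iii) If $4\tanh J<1$ and $0<\varepsilon\le1/2$, every equivalent local model has radius $\rho\ge\min\{N/2-1,\ c_1\log(1/\varepsilon)-c_2\}$, where $c_1,c_2>0$ depend only on $J$.*

**Proof of Proposition 2.**

(i) For a fixed $y$ we would have $p(x)\propto q(x|y)/\prod_sp(y_s|x_s)$. So $X$ would be an Ising field with coupling $J$ and some external fields. Sum out the last site $(N,N)$, whose parents are $u$ and $v$. This creates a factor $\cosh(J(x_u+x_v)+h)$, which does not split into a function of $x_u$ times a function of $x_v$, since $\log\cosh$ is strictly convex. But no remaining factor of (1.2) contains both $u$ and $v$.

(ii) Here $X$ is the Ising field with free boundary and no external field. Put $k=\lfloor N/2\rfloor$, $s_i=(i,1)$ and $t_i=(2k+1-i,1)$ for $1\le i\le k$. The states of the first row form a Markov chain, so $(X_{s_i})_i$ and $(X_{t_j})_j$ are independent given $W_{(k,1)}$. The matrix $(\mathbb E[X_{s_i}X_{t_j}])_{i,j}$ therefore has rank at most $K$.

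Lis [25] proved the following for planar ferromagnetic Ising models without field. If $s_1,\dots,s_k,t_k,\dots,t_1$ lie in this order on the outer face, the determinant of this matrix is positive exactly when there are vertex-disjoint paths joining each $s_i$ to $t_i$. Nested rectangular paths do this here, so $K\ge k$.

(iii) If $N\ge2\rho+2$, take sites $s,t$ in one row at distance $2\rho+1$. Then $X_s$ and $X_t$ are independent. By Dobrushin's comparison theorem [24, Theorem 8.20], for every $y$ the means of $x_s$, $x_t$ and $x_sx_t$ under (3.4) are within $c\varepsilon$ of their values at $\varepsilon=0$. The first two of these values are zero. The third is at least $(\tanh J)^{2\rho+1}$, by Griffiths' inequality. Averaging over $y$ gives

$$0=\operatorname{Cov}(X_s,X_t)\ge(\tanh J)^{2\rho+1}-c\varepsilon-c^2\varepsilon^2,$$

which proves the bound. □

**Remark 2**

Under the assumption of (iii), conditions (SM) and (I$_{\varepsilon/2}$) hold with $\phi\equiv1$. For large $N$, the least radius of an equivalent local model therefore lies between the orders $\log(1/\varepsilon)$ and $\log^4(1/\varepsilon)$.

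## 4. Discussion

The equivalence between CRFs and causal generative models of bounded size extends from chains to lattices of any dimension, by a different mechanism. On a chain, the Markov field of the labels is already causal. In the plane it is not, even with auxiliary states of bounded size, as Proposition 2(ii) shows. The equivalence holds because the whole discrepancy can be moved into the distribution of the observations, which no Bayesian classifier uses. Arbitrarily weak observations of full rank are enough for this.

These results concern representation. The number of states is large, the kernels depend on the site, and $r(y)$ is dictated by the construction. The equivalent mesh is easy to simulate, but computing its posterior marginals is exactly as hard as computing those of the CRF.

We do not know whether the mixing assumption can be dropped in the plane, or whether a radius of order $\log(1/\varepsilon)$ suffices. Lemma 3 uses the polynomial growth of the lattice, so the case of general graphs of bounded degree also remains open.
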